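# Short proofs for iterative learning with counterexamples and additional information

Claude

*Autonomous unpublished manuscript*

**Abstract** Jain and Kinber (2011) proved that an iterative learner receiving negative counterexamples can infer every indexed class class-preservingly, provided it is told either the maximum or the number of the elements seen so far. We prove both versions at once, using a single invariant. We also give new proofs of their two hierarchy theorems, which compare $n+1$ with $n$ feedback queries and $n+1$ with $n$ memorized elements. Their two stage constructions and the recursion theorem are replaced by a locking sequence and one diagonal step. All three theorems are obtained at full strength.

**Keywords** Inductive inference · Iterative learning · Negative counterexamples · Indexed classes · Feedback · Bounded memory

## 1 Introduction

In learning in the limit (Gold 1967), a learner reads the elements of a language and has to settle on a grammar for it. An *iterative* learner (Wiehagen 1976; Lange and Zeugmann 1996) carries nothing from one round to the next except its conjecture. In the model **NCIt** of Jain and Kinber (2007), it also receives a counterexample whenever its conjecture is not a subset of the target.

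Jain and Kinber (2011) studied what such learners gain from limited information about past data. Their principal positive result (Theorem 13 there) says that either the maximum or the number of the elements seen suffices to learn any indexed class with conjectures from that class. Without additional information this can be impossible (Jain and Kinber 2007). They also showed that every extra feedback query and every extra memory cell adds learning power (Theorems 15 and 16 there), strengthening hierarchies of Case et al. (1999). We know of no proofs of these three theorems other than those of Jain and Kinber. We simplify all three, in two sections that can be read independently.

In Sect. 3 we treat indexed classes. The strategy is that of Jain and Kinber: run through the class as in Gold's identification by enumeration, and let unrefuted conjectures stand in for forgotten data. Their learner keeps an index and two lists, which are updated at different times. Its analysis uses five invariants and the convergence of each component, and the details for the number of elements are omitted. Our learner keeps an index and one decidable set, and the set changes only when the index does. One invariant then suffices for both kinds of information.

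In Sect. 4 we treat the hierarchies, and here the method is different. Each original proof uses Kleene's recursion theorem to build a language in stages against a given learner, while revising guesses about the counterexamples. We fix one base language in advance, independently of the learner, so that the counterexamples never have to be computed.

Several ingredients of Sect. 4 are borrowed. Locking sequences are due to Blum and Blum (1975). Finite extensions of a nonrecursive r.e. set are a classical source of unlearnable classes (see Osherson et al. 1986). Jain and Kinber use such a class in their Theorem 10, and the semi-recursive ordering there suggested our rule for deciding what to memorize. The use of an unasked query and the counting of memory contents come from their hierarchy proofs. In place of their coding by prime sums, we use the familiar fooling argument for equality from communication complexity.

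## 2 Preliminaries

### 2.1 Notation

We follow Rogers (1967). Languages are subsets of $\mathbb N=\{0,1,2,\dots\}$. We fix an acceptable numbering $\varphi$ of the partial recursive functions, and call $i$ a *grammar* for $W_i=\mathrm{dom}(\varphi_i)$. Every partial recursive function has infinitely many indices. The arrows $\downarrow$ and $\uparrow$ indicate convergence and divergence.

The pairing function $\langle\cdot,\cdot\rangle$ is a computable bijection that is increasing in each argument. The finite set $D_p$ is given by $p=\sum_{u\in D_p}2^u$, so all its elements are smaller than $p$. We put $\max(\emptyset)=0$.

A class is *indexed* if it can be listed as $L_0,L_1,\dots$ so that "$x\in L_j$" is decidable in $x$ and $j$.

### 2.2 Learning with counterexamples and additional information

The *content* of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers occurring in it. A *text* for $L$ is an infinite sequence with content $L$.

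**Definition 1** (Jain and Kinber 2007) An iterative learner starts with a fixed conjecture. In each round it receives its current conjecture $p$, the next item $x$ of a text for the target $L$, and an *answer* $y$. The answer is $\#$ if $W_p\subseteq L$, and is an arbitrary element of $W_p-L$ otherwise. The next conjecture is a partial recursive function of these inputs.

The learner **NCIt**-*identifies* a class if, for every $L$ in the class, every text for $L$ and every correct choice of answers, its conjectures are all defined and eventually equal one fixed grammar for $L$. If it ignores the answers, it **TxtIt**-*identifies* the class.

**Definition 2** (Lange and Zeugmann 1996; Case et al. 1999; Jain and Kinber 2011) Let $C$ be the set of numbers read so far, including the current round. A learner may have the following additional information.

- (a) *Maximal element* or *number of elements*: it receives $\max(C)$ or $\mathrm{card}(C)$, respectively, as a further input.
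- (b) *$n$-feedback*: from its inputs it computes up to $n$ numbers, and before conjecturing it is told which of them lie in $C$.
- (c) *$n$-memory*: it receives and computably updates a set of at most $n$ numbers, initially empty. An update may delete any elements, but may insert only the current datum.

A learner for an indexed class is *class-preserving* if all its conjectures are decision procedures for members of the class. In Sect. 3 we write $(j,k)$ for a conjecture describing $L_j$ from which both $j$ and $k$ can be recovered. Such conjectures, whether decision procedures or grammars, are obtained effectively by padding.

## 3 Indexed classes

Every datum and every unrefuted conjecture is a part of the target. The learner below collects these parts in one decidable set. The additional information tells it how much of this set to check against its current conjecture.

**Theorem 3** (Jain and Kinber 2011, Theorem 13) *Every indexed class is **NCIt**-identified by a class-preserving learner that is given*

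- (a) *only the maximal element as additional information, and also by one that is given*
- (b) *only the number of elements as additional information.*

*Proof* Let $L_0,L_1,\dots$ be the indexing. The conjectures have the form $(j,k)$, where $k$ is a program deciding a set $K$. Initially $j=0$ and $K=\emptyset$. Given an item $x$, an answer $y$ and the additional information $m$, let
$$
U=\begin{cases}K\cup\{x\}\cup L_j&\text{if }y=\#,\\ K\cup\{x\}&\text{otherwise,}\end{cases}
$$
where $\{x\}$ is read as $\emptyset$ if $x=\#$. In case (a), let $V=\{z\in U:z\le m\}$. In case (b), let $V$ consist of the $m$ least elements of $U$. The learner has one rule:

> If $y=\#$ and $V\cup\{x\}\subseteq L_j$, keep the conjecture. Otherwise output $(j+1,k')$, where $k'$ is a program deciding $U$.

Let $L$ be the target and $C$ the set of numbers read so far. We claim that in every round
$$C\subseteq U\subseteq L. \tag{1}$$
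The second inclusion holds because $U$ is made up of data and unrefuted conjectures. For the first, $U$ contains the current datum, so it suffices to see that $U$ never shrinks. If the conjecture changes, $U$ becomes the new $K$. If it is kept, then $U=K\cup L_j$, and the next round has the same $K$, the same $j$ and again the answer $\#$. In particular, $U$ has at least $m$ elements in case (b), so the computation of $V$ always terminates.

By (1), a conjecture with $L_j=L$ is always kept. Every change increases $j$ by one, so the learner reaches a final conjecture $(j,k)$. This conjecture is unrefuted, and hence $L_j\subseteq L$.

Conversely, let $z\in L$. Take a round with the final conjecture in which all elements of $L$ up to $z$ have been read. By (1), $z\in U$. In case (a) we have $z\le m$. In case (b), $L$ has at most $m$ elements up to $z$, and hence so does its subset $U$. In both cases $z\in V\subseteq L_j$. Thus $L_j=L$. □

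## 4 Hierarchies for feedback and memory

We divide $\mathbb N$ into columns. A target will be a fixed r.e. set $B$, possibly with a special finite pattern added in one column that $B$ leaves empty. A learner that detects the pattern can wait for it and change its conjecture once. We show that, in some empty column, any successful learner has to ignore all sets that do not include such a pattern. Each lower bound then reduces to a finite combinatorial argument.

### 4.1 The classes

For $D\subseteq\mathbb N$, write $e\times D=\{\langle e,u\rangle:u\in D\}$, and call $e\times\mathbb N$ *column $e$*. Fix a decidable family of nonempty finite sets, called *keys*. A finite set is *free* if it includes no key. Define
$$
B=\bigcup\{e\times D_{\varphi_e(e)}:\ \varphi_e(e)\!\downarrow\text{ and }D_{\varphi_e(e)}\text{ is free}\},
$$
$$
\mathcal L=\{B\}\cup\{B\cup(e\times P):\ \varphi_e(e)\!\uparrow\text{ and }P\text{ is a key}\}.
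$$
The set $B$ is r.e. It has a free set in every column, and it has nothing in column $e$ if $\varphi_e(e)\!\uparrow$.

The diagonal step does not involve learners.

**Proposition 4** *Let $\mathcal F$ be a family of finite sets with an r.e. set of canonical indices. Suppose that no member of $\mathcal F$ is a subset of $B$. Then there are infinitely many $e$ such that $\varphi_e(e)\!\uparrow$ and no member of $\mathcal F$ is a subset of $B\cup(e\times D)$ for any free $D$.*

*Proof* On input $z$, search for a free set $D_p$ and a member of $\mathcal F$ included in $B\cup(z\times D_p)$, and output $p$. Let $e$ be any index of this partial recursive function. If $\varphi_e(e)=p$, then $e\times D_p\subseteq B$, so the member found is a subset of $B$, contrary to the hypothesis. Hence the search fails on input $e$. □

**Proposition 5** *Suppose that $M$ **NCIt**-identifies $\mathcal L$, using any of the information in Definition 2. There is a run of $M$ on a finite sequence $\sigma$ with content in $B$, ending in a conjecture $h$, with the following properties. If this run is continued with all further answers equal to $\#$, then*

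- (a) *$M$ keeps $h$ on every continuation with content in $B$;*
- (b) *for all sufficiently large $e$ with $\varphi_e(e)\!\uparrow$ and all keys $P$, $M$ eventually outputs a conjecture other than $h$ on every continuation that is a text for $B\cup(e\times P)$.*

*Proof* Answer $M$ according to the target $B$, using least counterexamples. Suppose that every finite sequence with content in $B$ had an extension with content in $B$ on which the conjecture changes. Alternating such extensions with the elements of $B$ would give a text for $B$ on which $M$ does not converge. So some $\sigma$ has no such extension. The conjecture $h$ after $\sigma$ must be a grammar for $B$, and (a) follows.

Let $e$ be so large that column $e$ contains none of the finitely many counterexamples given during $\sigma$. The answers given during $\sigma$ are then also correct for the superset $B\cup(e\times P)$ of $B$, and so is the answer $\#$ to $h$. Since $M$ identifies this language and $h$ is not a grammar for it, (b) follows. □

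In both lower bounds below, every run starts after $\sigma$ and has all answers equal to $\#$. We say that $M$ *abandons* $h$ if it outputs a different conjecture in such a run. We fix a text $S$ for $B$.

### 4.2 Feedback

**Theorem 6** (Jain and Kinber 2011, Theorem 15) *For every $n\in\mathbb N$ there is a class that*

- (a) *can be **TxtIt**-identified with $(n+1)$-feedback, but*
- (b) *cannot be **NCIt**-identified with $n$-feedback, even given both the maximal element and the number of elements.*

*Proof* Take $\mathcal L$ with the single key $P=\{0,2,\dots,2n+2\}$.

(a) Start with a fixed grammar for $B$. On reading an element of some $e\times P$, query its other $n+1$ elements. If all have appeared, switch permanently to a grammar for $B\cup(e\times P)$. No column of $B$ can cause a switch, and an added key causes one when its last element arrives.

(b) Suppose that $M$ is such a learner, and take $\sigma$ and $h$ from Proposition 5. In a round with conjecture $h$ and answer $\#$, the output of $M$ is a partial recursive function of the current item $x$ and the set $C$ of numbers read. Let $\mathcal F$ be the r.e. family of finite sets $C\supseteq\mathrm{content}(\sigma)$ for which some $x\in C\cup\{\#\}$ gives an output other than $h$. No such $C$ is a subset of $B$, by Proposition 5(a) applied to a listing of $C$ followed by $x$. Choose $e$ as in Proposition 4, large enough for Proposition 5(b).

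Then $M$ abandons $h$ on
$$\langle e,0\rangle\,\langle e,2\rangle\cdots\langle e,2n+2\rangle\,S.$$
Let $x$ and $C$ belong to the first round in which it does so. Then $C\in\mathcal F$. Proper subsets of $P$ are free, so $e\times P\subseteq C$ by the choice of $e$. Hence $x$ is either $\langle e,2n+2\rangle$ or an item of $S$.

There are at most $n$ queries in this round. So, for some $i\in\{0,\dots,n\}$, neither $\langle e,2i\rangle$ nor $\langle e,2i+1\rangle$ is queried. Obtain $C'$ from $C$ by replacing the first of these numbers with the second. This affects neither $x$ nor $\mathrm{content}(\sigma)$, and it preserves the cardinality and the replies to the queries. It also preserves the maximum, because $\langle e,2n+2\rangle\in C$. Thus $C'\in\mathcal F$.

But $C'\subseteq B\cup(e\times D)$ for the free set $D=(P-\{2i\})\cup\{2i+1\}$. This contradicts the choice of $e$. □

### 4.3 Memory

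**Theorem 7** (Jain and Kinber 2011, Theorem 16) *For every $n\in\mathbb N$ there is a class that*

- (a) *can be **TxtIt**-identified with $(n+1)$-memory, but*
- (b) *cannot be **NCIt**-identified with $n$-memory, even given both the maximal element and the number of elements.*

*Proof* Take $\mathcal L$ with the keys $D_p\cup\{p\}$, where $\mathrm{card}(D_p)=n+1$. Every key has $n+2$ elements and is determined by its maximum.

(a) Start with a fixed grammar for $B$, and ignore pauses. The memory always lies within one column. Suppose that it is nonempty and lies in column $z$, and a datum arrives from a column $z'\ne z$. Run $\varphi_z(z)$ and $\varphi_{z'}(z')$ in parallel. One of them halts, since a language in $\mathcal L$ meets at most one column $e$ with $\varphi_e(e)\!\uparrow$. Discard the memory if $\varphi_z(z)$ halts first, and discard the datum otherwise.

In every round, let $A$ consist of the memory and the datum, less anything discarded. If $A=e\times P$ for some $e$ and some key $P$, switch permanently to a grammar for $B\cup A$. Memorize $A$ if it has at most $n+1$ elements, and otherwise empty the memory.

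No column of $B$ can cause a switch. The elements of an added key are never discarded before all $n+2$ of them have arrived, and then they cause the correct switch.

(b) Suppose that $M$ is such a learner, and take $\sigma$ and $h$ from Proposition 5. Let $\mathcal F$ consist of the contents of the finite sequences on which $M$ abandons $h$. This family is r.e., and by Proposition 5(a) no member is a subset of $B$. Choose $e$ as in Proposition 4, large enough for Proposition 5(b).

For each $p$ with $\mathrm{card}(D_p)=n+1$, let $\tau_p$ list $e\times D_p$, and put
$$T_p=\tau_p\,\langle e,p\rangle\,S.$$
By Proposition 5(b), $M$ abandons $h$ on $T_p$. It does not do so during $\tau_p$, since $D_p$ is free. So after $\tau_p$ it is defined and still conjectures $h$.

There are $\binom{w}{n+1}$ such numbers $p<2^w$, and they leave at most $(|\sigma|+w+1)^n$ different memories after $\tau_p$. Taking $w$ large, we find $q<p$ such that $\tau_q$ and $\tau_p$ leave the same memory.

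Compare the run on $T_p$ with the run on $T'=\tau_q\,\langle e,p\rangle\,S$. Each of $\tau_p$ and $\tau_q$ contributes $n+1$ elements, all outside $B$ and all smaller than $\langle e,p\rangle$. From the item $\langle e,p\rangle$ onwards, the two runs therefore receive the same items, maxima and numbers of elements. They reach this item with the same conjecture and memory, so $M$ abandons $h$ on $T'$ as well.

But $T'$ has content $B\cup(e\times(D_q\cup\{p\}))$. The set $D_q\cup\{p\}$ is free, because it has $n+2$ elements and differs from the only key with maximum $p$. This contradicts the choice of $e$. □

## 5 Conclusions

Class-preserving learning of indexed classes rests on one fact: the learner can maintain a decidable set lying between the data and the target. The additional information serves only to ensure that each element of the target is eventually checked against the final conjecture.

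For the hierarchies, Propositions 4 and 5 take care of the diagonalization and the counterexamples. What remains is that $n$ queries miss one of $n+1$ disjoint pairs, and that $n$ memory cells cannot distinguish all sets of size $n+1$.
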